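# Local Rules for Global MAP: How Local Can They Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local update rules for approximate Maximum A Posteriori (MAP) inference in a pair-wise Markov Random Field (MRF) whose balls of radius $r$ have at most $Cr^\rho$ nodes, where $\rho>1$. Jung, Kohli and Shah proved that $O(n\log n)$ updates on balls of random radius give an $\varepsilon$-approximation. We show that $O(\varepsilon n)$ updates on balls of one fixed radius suffice, and that they can be chosen deterministically. As $\varepsilon\to0$, the radius can be brought within any constant factor above 1 of $(\rho-1)\varepsilon^{-1}\ln(1/\varepsilon)$. No local rule works with $0.96$ times this radius, so the optimal radius is determined to within 4%. Over an alphabet $\Sigma$, an update costs $|\Sigma|^{O(\varepsilon^{1-\rho}\ln^\rho(1/\varepsilon))}$, which saves a factor $1/\varepsilon$ in the exponent. We prove unconditionally that this exponent, including its logarithmic factor, is optimal for pure dynamic programming, whether local or not.

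## 1 Introduction

A Markov random field describes a joint distribution through interactions along the edges of a graph. Finding its most likely assignment is a basic task in image analysis, coding and statistical physics. A common heuristic repeatedly chooses a small block of variables and optimizes it while the others stay fixed. Its cost is governed by the size of the blocks, so one would like to know how small they can be for a given accuracy.

**Related Work.** Jung, Kohli and Shah [14] analyzed this heuristic on graphs of polynomial growth. Their rule draws a uniform center and a truncated geometric radius, and their proof depends on the randomness of the radius. It reaches relative error $2\varepsilon$ with probability $1-\delta-1/\mathrm{poly}(n)$ after $O(\log(1/\delta)\,n\log n)$ iterations. Blondel et al. [3] later used random balls in a partition-and-merge algorithm.

Approximation by partitioning goes back to shifting [2, 10], and Romero, Wrochna and Živný [22] give a very general condition under which approximation schemes exist. For several unweighted problems, local search is an approximation scheme on graphs of polynomial expansion [9]. Separators and treedepth under polynomial growth are studied in [17, 18]. These works do not determine the best radius for a local rule.

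The closest lower bound is due to Chang, Dani and Hayes [6]. Using subdivided Ramanujan graphs, they show that distributed approximation of maximum independent set on bounded growth graphs takes $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ rounds. That bound is stated up to a constant factor and concerns communication. We also use subdivided expanders; see [5] as well for subdivision as a way to control growth.

For running time, Cáceres, Kisfaludi-Bak and Odak [4] show under Gap-ETH that the exponent $\varepsilon^{1-d}$ of shifting in dimension $d$ is optimal. Since ETH has recently been reported to be false (see [21]), we prove unconditional bounds in concrete models. One of these is the model of $(\max,+)$ circuits. It was studied by Jerrum and Snir [12], for approximation by Jukna and Seiwert [13], and in relation to treewidth by Korhonen [16].

**Our Contribution.** We improve the radius, the number of iterations and the cost per iteration in the main theorem of [14], and we remove the need for randomness. We also prove lower bounds on all three quantities. The table is for fixed $C\ge3$, $\rho>1$ and $\delta$, with $\varepsilon\to0$ and $n$ large. Here $\Lambda=\ln(1/\varepsilon)$, and $\theta>0$ is an arbitrarily small constant.

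| | Jung, Kohli and Shah | This paper | Lower bound |
|---|---|---|---|
| Radius, in units of $\Lambda/\varepsilon$ | $20(2\rho+1)C2^\rho$ | $(1+\theta)(\rho-1)$ | $0.9617(\rho-1)$ |
| Exponent of the alphabet size | $O(\varepsilon^{-\rho}\Lambda^\rho)$ | $O(\varepsilon^{1-\rho}\Lambda^\rho)$ | $\Omega(\varepsilon^{1-\rho}\Lambda^\rho)$, for dynamic programming |
| Iterations | $O(n\log n)$ | $O(\varepsilon n)$ | $\Omega(\varepsilon n/\Lambda)$, at this radius |

The upper bound rests on one inequality: the gains available in the blocks add up to almost the whole remaining error. We prove it with a partition of unity built from exponential weights. Such weights are familiar from [19, 20], and centers on a net from [8]. The inequality loses no factor depending on the degree, and asymptotically loses no constant against the smoothness of the weights. The optimization inside a block uses standard ball growing [1] and recursive conditioning [7]. What is new about its exponent is the matching lower bound, which shows that polynomial growth is strictly harder for dynamic programming than a grid of the same dimension.

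**Organization.** Section 2 states the results and Section 3 gives the algorithm. Section 4 proves the main theorem, and Section 5 proves the lower bounds. The proofs of four lemmas are in the appendices.

## 2 Main Results

**Definitions & Problem Statement.** Let $G=(V,E)$ have $n$ nodes, and let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$.

**Definition 1** (Pair-wise MRF)**.** *A pair-wise MRF on $G$ is a distribution $\Pr[\mathbf x]\propto e^{H(\mathbf x)}$ on $\Sigma^V$, where*

$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{(u,v)\in E}\psi_{uv}(x_u,x_v),\qquad \phi_v,\psi_{uv}\ge0. \tag{1}$$

Non-negativity is also the convention of [14] (see footnote 2 and Lemma 5 there). Let $\mathbf x^*$ maximize $H$, and put $H^*=H(\mathbf x^*)$. An assignment $\mathbf x$ is an *$\varepsilon$-approximate MAP* if $H(\mathbf x)\ge(1-\varepsilon)H^*$.

A *local rule* repeatedly selects a block of nodes and changes labels inside it, never decreasing $H$. The selection may be adaptive or random. As in [14], the rule must succeed from every initial assignment.

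**Graphs with Geometry.** Write $d$ for graph distance and $\mathbf B(v,r)=\{u:d(u,v)<r\}$.

**Definition 2** (Polynomial Growth)**.** *$G$ has growth $(C,\rho)$ if $|\mathbf B(v,r)|\le Cr^\rho$ for all nodes $v$ and integers $r\ge1$.*

Throughout, $C\ge1$ and $\rho>1$. The two relevant scales are

$$K_0=\frac{(\rho-1)\ln(1/\varepsilon)}{\varepsilon},\qquad W_0=\frac{\ln^\rho(1/\varepsilon)}{\varepsilon^{\rho-1}}.$$

**Statement of Main Result.** The algorithm NET-ALGO has an integer parameter $j\ge3$ that trades radius against iterations. Let $K$ be the smallest positive multiple of $j$ such that

$$(1-2/j)^2\,\varepsilon K\ \ge\ \ln\!\big(2^{\rho+1}j^2CK^{\rho-1}\big). \tag{2}$$

Put

$$\nu=CK^\rho,\qquad m=\max\{1,\,jn/K\},\qquad w=1+\frac{5\rho}{\rho-1}\,CK^{\rho-1}\ln\nu .$$

**Theorem 1.** *Let $G$ be connected with growth $(C,\rho)$, and let $\varepsilon,\delta\in(0,1)$. For every MRF on $G$ and every initial assignment, NET-ALGO updates only balls of radius $K$, and the following hold.*

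*(a) With random centers, after $\lceil m\ln(j/(\varepsilon\delta))\rceil$ iterations it holds an $\varepsilon$-approximate MAP with probability at least $1-\delta$.*

*(b) With greedy centers it is deterministic, and after $\lceil m\ln(j/\varepsilon)\rceil$ iterations it holds an $\varepsilon$-approximate MAP.*

*(c) An iteration takes $\nu^{O(1)}|\Sigma|^w$ operations, plus $\nu^{O(1)}\log n$ in the greedy version.*

A disconnected graph is handled one component at a time.

For $j=4$ and every $\varepsilon$, the inequality $\ln K\le\ln(8\rho/\varepsilon)+\varepsilon K/(8\rho)$ gives

$$K\le\frac8\varepsilon\Big(\rho\ln\frac{16\rho}\varepsilon+\ln(32C)\Big)+4 .$$

This already removes the factor $C2^\rho$ from the radius in [14].

Now fix $C,\rho,j$ and let $\varepsilon\to0$. Any solution of (2) exceeds $1/\varepsilon$, and hence is at least $(1-2/j)^{-2}K_0$. Any larger constant multiple of $K_0$ eventually satisfies (2). Therefore

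$$K=(1+o(1))(1-2/j)^{-2}K_0,\qquad w=\Theta(W_0).$$

For $n\ge K$ and $\delta\ge\varepsilon^{O(1)}$, the number of iterations is $O(\varepsilon n)$.

The next theorem shows that the blocks cannot be much smaller or simpler.

**Theorem 2.** *Fix $C\ge3$, $\rho>1$ and $\theta>0$. There is $c>0$ such that, for all small enough $\varepsilon$, some binary MRF on a graph $G$ of growth $(C,\rho)$ has the following property. The assignment $\mathbf 0$ is not an $\varepsilon$-approximate MAP, and for every $\mathbf x\ne\mathbf 0$ with $H(\mathbf x)\ge H(\mathbf 0)$, the set $S=\{v:x_v=1\}$*

*(a) lies in no ball of radius $\big(\frac{2}{3\ln2}-\theta\big)K_0$,*

*(b) has at least $cK_0^\rho$ nodes, and*

*(c) induces a subgraph of treewidth at least $cW_0$.*

Thus a local rule can leave $\mathbf 0$ only by using a block with all three properties. Since $\frac32\ln2<1.04$, for a large constant $j$ the radius in Theorem 1 is asymptotically within 4% of the best possible.

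For the iteration count, take a path with $\phi_v(x_v)=x_v\in\{0,1\}$ and $\psi=0$. Starting from $\mathbf 0$, any rule of radius $K$ needs at least $(1-\varepsilon)n/(2K)$ iterations.

Our last result does not assume locality. A *$(\max,+)$ circuit* has as inputs the numbers $\phi_v(a)$ and $\psi_{uv}(a,b)$, together with real constants. Each gate takes the maximum or the sum of two earlier values. This is the usual model of pure dynamic programming. The circuit *$\varepsilon$-approximates MAP on $G$* if its output lies in $[(1-\varepsilon)H^*,H^*]$ for all non-negative potentials.

**Theorem 3.** *Fix $C\ge3$ and $\rho>1$. There are $c,c'>0$ such that the following holds for all small enough $\varepsilon$ and all $\Sigma$. On every graph of growth $(C,\rho)$ with $n\ge2$, some $(\max,+)$ circuit with at most $|\Sigma|^{c'W_0}\,n\ln n$ gates $\varepsilon$-approximates MAP. On some such graph with $n=O(K_0^\rho)$, every circuit that does so has at least $|\Sigma|^{cW_0}$ gates.*

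## 3 Algorithm Description

Put $k=K/j$. The centers form a maximal set $\mathcal Z\subseteq V$ with pairwise distances at least $2k$. A greedy scan finds such a set in time $n\nu^{O(1)}$. For $z\in\mathcal Z$, define the *gain*

$$\Gamma_z(\mathbf x)=\max\{H(\mathbf y):\ \mathbf y=\mathbf x\text{ outside }\mathbf B(z,K)\}-H(\mathbf x)\ \ge 0.$$

> **NET-ALGO**$(\varepsilon,j)$
>
> (0) Input: an MRF on $G$ and any assignment $\widehat{\mathbf x}$.
>
> (1) Compute $K$ and $\mathcal Z$.
>
> (2) Repeat the number of times given in Theorem 1:
>
> - (a) Choose $z\in\mathcal Z$, either uniformly (*random centers*) or to maximize $\Gamma_z(\widehat{\mathbf x})$ (*greedy centers*).
> - (b) Replace $\widehat{\mathbf x}$ on $\mathbf B(z,K)$ by a best assignment given the labels outside.
>
> (3) Return $\widehat{\mathbf x}$.

We use two properties of $\mathcal Z$. By maximality, every node is within distance $2k-1$ of a center. If $|\mathcal Z|\ge2$, the balls $\mathbf B(z,k)$ are disjoint, and each contains the first $k$ nodes of a shortest path to another center. In particular, $|\mathcal Z|\le m$.

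## 4 Proof of Theorem 1

Put $\gamma=(1-1/j)\varepsilon$. Parts (a) and (b) follow from the next lemma.

**Lemma 1.** *Every assignment $\mathbf x$ satisfies*

$$\sum_{z\in\mathcal Z}\Gamma_z(\mathbf x)\ \ge\ (1-\gamma)H^*-H(\mathbf x).$$

Let $D=\max\{0,(1-\gamma)H^*-H(\widehat{\mathbf x})\}$. An update at $z$ lowers $D$ by $\min\{\Gamma_z,D\}$, and Lemma 1 gives $\sum_z\min\{\Gamma_z,D\}\ge D$. So a greedy update lowers $D$ by at least $D/m$, and a random update does so in conditional expectation. Initially $D\le H^*$. After $T$ iterations, therefore,

$$\mathbb E[D]\le e^{-T/m}H^*.$$

The assignment is an $\varepsilon$-approximate MAP once $D\le\varepsilon H^*/j$. This proves (b), and Markov's inequality proves (a).

Part (c) uses the following lemma, proved in Appendix A.

**Lemma 2.** *Let $Y$ be a subset of a ball of radius $K$. Any sum of node and edge terms on $G[Y]$ can be maximized in $\nu^{O(1)}|\Sigma|^w$ operations. The maximum value is computed by a $(\max,+)$ circuit of that size.*

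Once the labels outside a block are fixed, the edges leaving it become node terms. So Lemma 2 implements step (2b). The greedy version computes all gains once at the start and keeps them in a heap. An update at $z$ changes $\Gamma_{z'}$ only if $z'\in\mathbf B(z,2K)$, and this ball has at most $2^\rho\nu\le\nu^2$ nodes. This proves (c).

**Proof of Lemma 1.** We need a slowly varying partition of unity, which is constructed in Appendix B.

**Lemma 3.** *There are functions $p_z:V\to[0,1]$, for $z\in\mathcal Z$, such that $p_z$ vanishes outside $\mathbf B(z,K)$, $\sum_zp_z(v)=1$ for every $v$, and*

$$\sum_z|p_z(u)-p_z(v)|\le\gamma\qquad\text{for every }(u,v)\in E.$$

Write $H=\sum_ef_e$, where $e$ ranges over nodes and edges, viewed as sets of one or two nodes. For $t\in[0,1]$, let $S_{z,t}=\{v:p_z(v)>t\}$. This set lies in $\mathbf B(z,K)$, so copying $\mathbf x^*$ onto it is an admissible change at $z$. The terms on its boundary remain non-negative after the change. Hence

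$$\Gamma_z(\mathbf x)\ge\sum_{e\subseteq S_{z,t}}f_e(\mathbf x^*)-\sum_{e\cap S_{z,t}\neq\emptyset}f_e(\mathbf x).$$

Integrating over $t$ and summing over $z$ gives

$$\sum_z\Gamma_z(\mathbf x)\ge\sum_ef_e(\mathbf x^*)\sum_z\min_{v\in e}p_z(v)-\sum_ef_e(\mathbf x)\sum_z\max_{v\in e}p_z(v). \tag{3}$$

For each $e$, the two inner sums add up to 2 and differ by at most $\gamma$. So the right side of (3) is at least $(1-\gamma/2)H^*-(1+\gamma/2)H(\mathbf x)$. Since $H(\mathbf x)\le H^*$, Lemma 1 follows, and with it Theorem 1. □

Parts (a) and (b) use the growth bound only at the single radius $2K$. They therefore hold under any bound $|\mathbf B(v,r)|\le g(r)$ with $g(r)\ge r$, if the right side of (2) is replaced by $\ln(2j^2g(2K)/K)$. A suitable $K$ exists whenever $g$ is subexponential.

## 5 Lower Bounds

For a node set $A$ of a graph $F$, let $\partial_FA$ be the set of edges with exactly one end in $A$. We use the following consequence of the small-set expansion of random regular graphs [11, Theorem 4.16].

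**Fact.** *For every $\xi\in(0,1)$ there is $\sigma\in(0,1)$ such that, for all large even $N$, some 3-regular graph $F$ on $N$ nodes satisfies*

$$|\partial_FA|\ge(1-\xi)|A|\qquad\text{whenever }|A|\le\sigma N. \tag{4}$$

Given $\xi$ and a large integer $L$, put

$$R=L\big((\rho-1)\log_2(L/2)-1\big),$$

and let $N$ be the largest even integer at most $2CR^\rho/(3L)$. Thus $N=\Theta(L^{\rho-1}\ln^\rho L)$. Form $G_L$ from $F$ by replacing each edge with a path of $L$ edges. We call these paths *wires*, and the nodes of $F$ *branch nodes*. The graph $G_L$ has $3NL/2$ edges and at most that many nodes. If $L=\Theta(1/\varepsilon)$, then

$$N=\Theta(W_0),\qquad NL=\Theta(K_0^\rho). \tag{5}$$

The next lemma is proved in Appendix C.

**Lemma 4.** *If $C\ge3$, then $G_L$ has growth $(C,\rho)$.*

**Setup 1: Proof of Theorem 2.** Fix $0<\xi<\min\{\theta,1\}/4$, and take $G=G_L$ with $L=\lfloor2(1-3\xi)/(3\varepsilon)\rfloor$. Consider the ferromagnetic Ising model with a field at the branch nodes only:

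$$H(\mathbf x)=\sum_{(u,v)\in E}\mathbf 1[x_u=x_v]+(1-2\xi)\sum_{v\in V(F)}x_v .$$

Then $H(\mathbf 0)=3NL/2$ and $H^*=3NL/2+(1-2\xi)N$. For $\varepsilon<\xi$,

$$\varepsilon H^*\le(1-3\xi+\varepsilon)N<(1-2\xi)N=H^*-H(\mathbf 0),$$

so $\mathbf 0$ is not an $\varepsilon$-approximate MAP.

Let $S$ be as in the theorem, and let $A$ be its set of branch nodes. Each wire in $\partial_FA$ contains an edge of $\partial_GS$. Together with $H(\mathbf x)\ge H(\mathbf 0)$, this gives

$$|\partial_FA|\le|\partial_GS|\le(1-2\xi)|A|. \tag{6}$$

If $A$ were empty, the nonempty set $S$ would have a boundary edge, contradicting (6). So $A\ne\emptyset$, and (4) forces

$$|A|>\sigma N. \tag{7}$$

*Radius.* Suppose $S\subseteq\mathbf B(v,r)$. Some branch node is within distance $L/2$ of $v$, and all of $A$ is within $F$-distance $r/L+1/2$ of that node. Hence $|A|\le3\cdot2^{r/L+1/2}\le5\cdot2^{r/L}$. By (7), for small $\varepsilon$,

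$$r\ge L\log_2(\sigma N/5)\ge(\rho-1)L\log_2L=(1-3\xi-o(1))\,\frac2{3\ln2}\,K_0 .$$

This proves (a).

*Size.* At least $3|A|/2$ wires have an end in $A$. By (6), at most $|A|$ of them contain an edge of $\partial_GS$, and the others lie inside $S$. So $|S|\ge(L-1)\sigma N/2$, and (b) follows from (5).

*Treewidth.* Take a rooted tree decomposition of $G[S]$ with bags of size at most $t$. While more than $\sigma N$ branch nodes remain, choose a deepest bag whose subtree covers more than $\sigma N$ remaining branch nodes. Add that bag to a set $X$, and discard all nodes covered by its subtree. There are at most $1/\sigma$ rounds, so $|X|\le t/\sigma$.

Every component $S_i$ of $G[S\setminus X]$ has at most $\sigma N$ branch nodes. Applying (4) to each component and then using (6), we get

$$(1-\xi)(|A|-|X|)\le\sum_i|\partial_GS_i|\le|\partial_GS|+3|X|\le(1-2\xi)|A|+3|X|.$$

Thus $4|X|\ge\xi|A|$. By (7), $t\ge\xi\sigma^2N/4$, and (c) follows from (5). □

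**Setup 2: Proof of Theorem 3.**

*Upper bound.* We may assume that $G$ is connected. Take the functions of Lemma 3 for accuracy $\varepsilon/2$ and $j=4$, and round them as Kleinberg and Tardos do [15]. That is, repeatedly draw $(z,t)$ uniformly from $\mathcal Z\times[0,1]$, and assign to $z$ every unassigned node $v$ with $p_z(v)>t$.

This partitions $V$ into subsets of balls of radius $K$. An edge $(u,v)$ is cut only if the first draw that captures one of its ends misses the other. That event has probability

$$\frac{\sum_z|p_z(u)-p_z(v)|}{\sum_z\max\{p_z(u),p_z(v)\}}\le\frac\varepsilon2 .$$

Draw $J=\lceil13\varepsilon^{-1}\ln n\rceil$ independent partitions. By the Chernoff bound, a given edge is cut more than $\varepsilon J$ times with probability at most $e^{-\varepsilon J/6}<n^{-2}$. So we can fix $J$ partitions for which this happens to no edge.

For each partition, add up the optima of its parts, ignoring cut edges. Output the largest of these $J$ totals. By non-negativity each total is at most $H^*$, and evaluating at $\mathbf x^*$ shows that their average is at least $(1-\varepsilon)H^*$. Lemma 2 gives the size bound, since polynomial factors in $1/\varepsilon$ are absorbed in $|\Sigma|^{c'W_0}$.

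*Lower bound.* Take $\xi=1/2$ with its $\sigma$, and let $G=G_L$ with $L=\lfloor\sigma/(1000\varepsilon)\rfloor$. We need the following lemma, proved in Appendix D.

**Lemma 5.** *Let $E_0,E_1,E_2$ partition $E$, with $|E_0|\le\varepsilon|E|$ and $\sigma NL/4<|E_1|\le\sigma NL/2$. Then at least $\sigma N/30$ nodes are incident with both $E_1$ and $E_2$.*

We follow the gate decomposition method of [12, 13]. A *parse tree* of a gate is obtained by unfolding the circuit below it, keeping one input of each max gate and both inputs of each sum gate. Its *monomial* is the multiset of potential entries at its leaves. The value of a gate is the maximum, over its finitely many parse trees, of the sum of the monomial's entries plus a constant. We say that the entry $\phi_v(a)$ *gives $v$ the label $a$*, and that $\psi_{uv}(a,b)$ gives $u$ the label $a$ and $v$ the label $b$.

*Step 1: output monomials are consistent.* Let $\mu$ be a monomial of the output gate. Set its entries to $t$ and all other entries to 0, and let $t\to\infty$. The output is at least $t|\mu|-O(1)$ and at most $H^*$. Hence $\mu$ has no repeated entry, and one assignment selects all its entries. In particular, $\mu$ gives each node at most one label.

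*Step 2: each gate fixes some labels.* Call a multiset $\mu''$ a *context* of a gate $g$ if $\mu'+\mu''$ is an output monomial for every monomial $\mu'$ of $g$. Let $V_g$ be the set of nodes that are labeled both by some monomial of $g$ and by some context of $g$. By Step 1, a monomial and a context agree on every node that they both label. So each $v\in V_g$ has a single label $y_g(v)$, which is used by every monomial and every context of $g$ that labels $v$.

*Step 3: each assignment nearly matches some gate.* Fix $\mathbf x\in\Sigma^V$. Set the entries $\psi_{uv}(x_u,x_v)$ to $t$ and all others to 0, so that $H^*=t|E|$. Letting $t\to\infty$ shows that some output monomial $\mu$ contains at least $(1-\varepsilon)|E|$ of these entries. Call the corresponding edges *good*, and let $E_0$ consist of the other edges.

Descend a parse tree of $\mu$, moving at each sum gate to the input with more good edges. Stop as soon as at most $\sigma NL/2$ good edges remain. At that point more than $\sigma NL/4$ remain. Let $g$ be the gate reached and $\mu'$ the monomial of the subtree. That subtree can be replaced by any other parse tree of $g$, so $\mu-\mu'$ is a context of $g$.

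Let $E_1$ and $E_2$ be the good edges of $\mu'$ and of $\mu-\mu'$. Lemma 5 gives $|V_g|\ge\sigma N/30$. Every $v\in V_g$ incident with a good edge has $x_v=y_g(v)$. All degrees are at least 2, so the number of nodes incident with no good edge is at most

$$|E_0|\le0.0015\,\sigma N\le|V_g|/10 .$$

Thus $\mathbf x$ agrees with $y_g$ on at least nine tenths of $V_g$.

*Step 4: counting.* Fix a gate $g$ with $s=|V_g|\ge\sigma N/30$. The fraction of assignments that agree with $y_g$ on at least nine tenths of $V_g$ is at most

$$\sum_{i\le s/10}\binom si|\Sigma|^{-0.9s}\le2^{s/2}|\Sigma|^{-0.9s}\le|\Sigma|^{-0.4s}\le|\Sigma|^{-\sigma N/75}.$$

By Step 3, the circuit has at least $|\Sigma|^{\sigma N/75}$ gates. Now (5) completes the proof. □

## 6 Conclusion

On graphs of growth $(C,\rho)$ with $C\ge3$ and $\rho>1$, the smallest radius at which a local rule guarantees an $\varepsilon$-approximate MAP lies between $\big(\frac2{3\ln2}-o(1)\big)K_0$ and $(1+o(1))K_0$. A deterministic rule with a fixed radius achieves the upper bound. The necessary block size is $\Theta(K_0^\rho)$. Both the necessary block treewidth and the optimal exponent of pure dynamic programming are $\Theta(W_0)$.

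We have not closed the 4% gap in the radius or the $\ln(1/\varepsilon)$ gap in the iteration count. Our lower bounds apply to local rules and to $(\max,+)$ circuits, and they leave open whether other algorithms can achieve an exponent $o(W_0)$.

## A Proof of Lemma 2

Let $r_0=K$ and $r_{i+1}=\lceil r_i/2\rceil$, and let $s$ be the first index with $r_s=1$. A *piece of level $i$* is a subset of $Y$ contained in a ball of radius $r_i$. Thus $Y$ has level 0, and nonempty pieces of level $s$ are single nodes.

Consider a piece $P$ of level $i<s$, and put $r=r_{i+1}$. Start with the graph $G[P]$ and repeat the following until it is empty. Pick a node, and let $b_h$ be the size of its ball of radius $h$ in the current graph. Since $b_1=1$ and $b_{r+1}\le\nu$, some $1\le h\le r$ has $b_{h+1}\le\nu^{1/r}b_h$. For this $h$,

$$b_{h+1}-b_h\le(1-\nu^{-1/r})\,b_{h+1}\le\frac{\ln\nu}r\,b_{h+1}.$$

Make the ball of radius $h$ a piece of level $i+1$. Put the nodes at distance exactly $h$ into a set $X_P$. Delete both sets from the current graph.

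No edge joins two of the new pieces, and

$$|X_P|\le\frac{\ln\nu}{r}|P|\le2Cr_i^{\rho-1}\ln\nu .$$

To optimize over $P$, enumerate the labels of $X_P$. For each choice, optimize the new pieces independently by recursion. Each term is added when its last variable is fixed.

For $i<s$ we have $r_{i+1}\le2r_i/3$. So the number of variables enumerated along any branch of the recursion is at most

$$1+2C\ln\nu\sum_{i<s}r_i^{\rho-1}\le1+\frac{2CK^{\rho-1}\ln\nu}{1-(2/3)^{\rho-1}}\le w .$$

The last step uses $(1-e^{-x})^{-1}\le1+1/x$ and $\ln(3/2)>0.4$. There are at most $(s+1)\nu$ pieces, so the total work is $\nu^{O(1)}|\Sigma|^w$. The decomposition depends only on the graph, and values are combined only by max and $+$. Recording the maximizing choices gives an optimal assignment. □

## B Proof of Lemma 3

Put $\beta=(1-2/j)\varepsilon$ and $M=2^\rho jCK^{\rho-1}$. Define

$$a_z(v)=\max\{0,\ e^{\beta(K-d(z,v))}-1\},\qquad p_z(v)=\frac{a_z(v)}{\sum_{z'}a_{z'}(v)} .$$

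The denominator is positive because some center is within distance $2k-1<K$ of $v$. Only the bound on edges needs proof.

Fix an edge $(u,v)$. Let $I$ be the set of centers at distance less than $K$ from $u$ or from $v$. The other centers have weight zero at both ends. Each $z\in I$ is within distance $K$ of both ends, so $\mathbf B(z,k)\subseteq\mathbf B(u,2K)$. If $|\mathcal Z|\ge2$, these balls are disjoint and have at least $k$ nodes each. Therefore

$$|I|\le C(2K)^\rho/k=M.$$

This bound also holds if $|\mathcal Z|=1$.

We now interpolate along the edge. For $t\in[0,1]$ and $z\in I$, let

$$d_z(t)=(1-t)\,d(z,u)+t\,d(z,v),\qquad a_z(t)=e^{\beta(K-d_z(t))}-1\ge0 .$$

Let $A(t)=\sum_{z\in I}a_z(t)$ and $p_z(t)=a_z(t)/A(t)$. The center nearest to $u$ has $d_z(t)\le2k$. Since $\beta(K-2k)=(1-2/j)^2\varepsilon K$, condition (2) gives

$$A(t)\ge2jM-1\ge2(j-2)M. \tag{8}$$

Put $s_z=d(z,u)-d(z,v)\in[-1,1]$ and $\bar s=\sum_zp_z(t)s_z$. Then $a_z'=\beta s_z(a_z+1)$, and so

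$$p_z'=\beta p_z(s_z-\bar s)+\frac\beta A\Big(s_z-p_z\sum_{z'\in I}s_{z'}\Big).$$

By Cauchy–Schwarz, $\sum_zp_z|s_z-\bar s|\le\big(\sum_zp_zs_z^2\big)^{1/2}\le1$. Using (8),

$$\sum_{z\in I}|p_z'|\le\beta\Big(1+\frac{2|I|}A\Big)\le\beta\Big(1+\frac1{j-2}\Big)=\gamma .$$

Integrating over $t\in[0,1]$ proves the lemma. □

## C Proof of Lemma 4

*Case 1: $r\le L/2$.* The ball $\mathbf B(v,r)$ contains at most one branch node. It therefore has at most three nodes at each distance from $v$, and its size is at most $3r\le Cr^\rho$.

*Case 2: $L/2<r\le R$.* A non-backtracking walk has a choice only at its start and at branch nodes, which are $L$ steps apart. So there are at most $4\cdot2^{i/L}$ such walks of length $i$ from $v$. By the definition of $R$,

$$|\mathbf B(v,r)|\le4r\,2^{R/L}=2r(L/2)^{\rho-1}\le2r^\rho .$$

*Case 3: $r>R$.* The whole graph has at most $3NL/2\le CR^\rho$ nodes. □

## D Proof of Lemma 5

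Let $Y$ be the set of nodes incident with both $E_1$ and $E_2$, and put $q=|Y|+|E_0|$. A wire has *type $i$*, for $i\in\{1,2\}$, if all its edges lie in $E_i$. Otherwise it is *mixed*. A mixed wire contains an edge of $E_0$ or has an interior node in $Y$. Hence the number of mixed wires plus the number of branch nodes in $Y$ is at most $q$.

Let $e_1$ be the number of wires of type 1, and let $A$ be the set of their ends. The bounds on $|E_1|$ give

$$\sigma N/4-q\le e_1\le\sigma N/2 .$$

Also $2e_1/3\le|A|\le2e_1\le\sigma N$. So (4) with $\xi=1/2$ gives $|\partial_FA|\ge e_1/3$.

A wire in $\partial_FA$ is mixed or has type 2. In the second case its end in $A$ belongs to $Y$, and each such end serves at most two wires of $\partial_FA$. Thus $|\partial_FA|\le2q$.

Combining these bounds gives $6q\ge\sigma N/4-q$, that is, $q\ge\sigma N/28$. Finally, $|E_0|\le\frac32\varepsilon LN\le0.0015\,\sigma N$, so $|Y|\ge\sigma N/30$. □
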